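\documentclass{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\HA}{\widetilde{\mathbf{H}}}
\newcommand{\bool}{\{0,1\}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{The Cost of Derandomizing Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $X\in\bool^n$ has $k$ bits of metric entropy against deterministic boolean circuits. We ask how many bits are lost against real-valued or randomized circuits if the error may grow by $\delta$, and answer this in three settings.
\begin{enumerate}
\item For R\'enyi entropy of a fixed order $1<\alpha<\infty$, the worst-case loss is $\frac{1}{\alpha-1}\log\min\{k,\log\frac1\delta\}\pm O(1)$, for small $\delta$ and large $k\le n-\frac{\alpha}{\alpha-1}$.
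\item For Shannon entropy and $k\le n-3$, we find the worst-case loss up to $O(\log n)$. Its maximum is $n/e\pm O(\log n)$, and circuits of linear size attain it.
\item For average conditional min-entropy and $\delta\le\frac14$, a loss of $\log\frac1{4\delta}$ bits suffices against real-valued circuits. If $\NP\not\subseteq\Ppoly$, this is optimal, including the constant $4$, at infinitely many lengths and for every inverse-polynomial $\delta$ that is a power of two. This remains so when the boolean circuits may be polynomially larger.
\end{enumerate}
The assumption in the third result is necessary. If $\NP\subseteq\Ppoly$ and $k\ge4\log\frac{20}{\delta}$, no entropy is lost, at a polynomial cost in circuit size.
\end{abstract}

\section{Introduction}

Computational entropy measures how random a distribution looks to a bounded observer. A variable has high HILL entropy \cite{HILL} if one distribution of high entropy is indistinguishable from it for all small circuits. Metric entropy, due to Barak, Shaltiel and Wigderson \cite{BSW}, lets that distribution depend on the circuit. It is often easier to establish, and it is a standard intermediate step in the analysis of leakage \cite{DP,FR}. The passage back to HILL entropy, however, starts from security against real-valued circuits. One therefore wants to know what security against deterministic boolean circuits is worth.

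\subsection{The choice of distinguishers}

Sk\'orski \cite{Sko} showed that the answer depends on the underlying entropy. For min-entropy, and for its worst-case conditional version, boolean and real-valued circuits give the same notion. For every R\'enyi order $1\le\alpha<\infty$ they do not. He quantified two cases. For collision entropy he found a gap of $\Omega(\log k)$ bits at advantage about $2^{-k}$. For Shannon entropy he found a gap of $\Omega(n)$ bits at constant advantage, with a randomized distinguisher of unbounded size. That paper gives no matching upper bounds.

Applications mostly use \emph{average} conditional min-entropy \cite{DORS}. Here the best conversion we know of goes through the worst-case notion. It loses $\log(1/\delta)$ bits when the error grows by $\delta$ (see the proof of Lemma 6 in \cite{Mod}). Sk\'orski, Golovnev and Pietrzak \cite[Section 2]{SGP} record this as the only known bound. To avoid the loss they work directly with real-valued circuits, which they name as their main technical difficulty. To our knowledge, it was not known whether any loss is necessary. The black-box lower bounds of Pietrzak and Sk\'orski \cite{PS} concern a different cost, the loss in circuit size in passing to HILL entropy.

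\subsection{Our techniques}

As in \cite{Sko}, we write a real-valued distinguisher as the average of its thresholds. Each threshold is fooled by its own distribution, and we merge these into one as cheaply as possible. Our unconditional examples are variants of those in \cite{Sko}. What is new there is the truncated distinguishers and the matching conversions. A related logarithmic loss occurs when divergences are quantized to one bit \cite{PJL}.

The conditional separation uses a staircase. The side information hides a level $T\in\{0,\ldots,r-1\}$. A real-valued circuit gives the score $T/r$ to very many strings, and the score $(T+1)/r$ only to the support of $X$. A threshold separates the two scores for only one value of $T$, and average entropy can absorb an event of probability $1/r$. We prove that no efficient boolean circuit does noticeably better than a threshold. Each step of the staircase consists of pairs of NP instances, one of which is opened, as in Lamport's signatures \cite{Lam}. We borrow this building block, and the idea of basing it on $\NP\not\subseteq\Ppoly$, from the counterexample to the chain rule by Krenn, Pietrzak, Wadia and Wichs \cite{KPWW}.

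\subsection{Our results and the organization of the paper}

Section 2 fixes the definitions, and Section 3 contains two lemmas about thresholds.

Section 4 treats unconditional entropy and uses no complexity assumptions. Theorems \ref{thm:Rup} and \ref{thm:Rlow} give matching bounds for every order $1<\alpha<\infty$. For collision entropy and large $k\le n-2$, they show that the largest possible gap is $\log k\pm O(1)$, and that it already appears at advantage $2^{-\gamma k}$ for any fixed $\gamma>0$. Theorems \ref{thm:Sup} and \ref{thm:Slow} give matching bounds for Shannon entropy. They replace $\Omega(n)$ by an explicit function, and the unbounded distinguisher by one of linear size.

Section 5 treats average conditional entropy of order $1<\alpha\le\infty$. Theorem \ref{thm:Cup} converts with a loss of $\frac{\alpha}{\alpha-1}\log\frac1\delta-O(1)$ bits. Theorem \ref{thm:Clow}, our main result, shows that for inverse-polynomial $\delta$ this loss occurs at infinitely many lengths unless $\NP\subseteq\Ppoly$. It is exponentially larger than the unconditional loss, and min-entropy is no longer an exception. Corollary \ref{cor:iff} shows that for min-entropy the assumption cannot be removed. Some proofs are in the Appendix.

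\section{Preliminaries}

\paragraph{Information-theoretic notions.}
We write $\log$ for the binary logarithm, $u_+=\max(u,0)$, and $U_S$, $U_n$ for the uniform distributions on $S$ and on $\bool^n$. Shannon entropy is $\HH_1$. For $1<\alpha\le\infty$ we always put
\[
\beta=1-1/\alpha .
\]

\begin{definition}[R\'enyi Entropy and its Average Conditional Version \cite{Ari}]
For $1<\alpha\le\infty$, the entropies $\HH_\alpha(Y)$ and $\HA_\alpha(Y|Z)$ are given by
\[
2^{-\beta\HH_\alpha(Y)}=\|\PP_Y\|_\alpha,\qquad
2^{-\beta\HA_\alpha(Y|Z)}=\E_{z\leftarrow Z}\|\PP_{Y|Z=z}\|_\alpha ,
\]
where $\|\cdot\|_\alpha$ is the $\ell_\alpha$ norm of the probability vector.
\end{definition}
For $\alpha=\infty$ these are min-entropy and the average min-entropy of \cite{DORS}.

\subsection{Computational Entropy}

Throughout, $X,Y\in\bool^n$ and $Z\in\bool^m$.

\begin{definition}[Metric Entropy]
Let $\mathcal C$ be one of three classes of circuits: deterministic boolean ($\bool$), deterministic real-valued ($[0,1]$), or randomized boolean ($\mathrm{rand}$). We write $\HA_\alpha^{\mathcal C,s,\epsilon}(X|Z)\ge k$ if for every $D\in\mathcal C$ of size at most $s$ there is $Y$, jointly distributed with $Z$, such that
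\[
\HA_\alpha(Y|Z)\ge k\quad\text{and}\quad \E D(X,Z)\le\E D(Y,Z)+\epsilon .
\]
The entropy $\HH_\alpha^{\mathcal C,s,\epsilon}(X)$, for $1\le\alpha\le\infty$, is defined in the same way without $Z$.
\end{definition}
The usual definition has an absolute value. The two agree, because the classes are closed under $D\mapsto1-D$ and the possible values of $\E D(Y,Z)$ form a closed interval.

\subsection{Conventions and remarks}

Circuits are non-uniform and have fan-in two. Constants and complementation are free. A real-valued circuit outputs a binary expansion, and each output bit counts towards its size. Hence, if $D$ has size $s$, the test $D>t$ has size at most $2s$. Implied constants may depend on $\alpha$. When convenient, we identify $i\in\{1,\ldots,2^n\}$ with the $n$-bit expansion of $i-1$.

\begin{remark}\label{rem:rand}
We state all results for real-valued circuits. They transfer to randomized circuits in the standard way (cf.\ \cite{BSW}).

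Comparing the output of a real-valued circuit with a random number gives a randomized circuit of size $O(s)$ with the same expectation. So every separation below also holds for randomized circuits, and hence for HILL entropy.

Conversely, take a randomized circuit and average it over $O((n+m)/\eta^2)$ suitably fixed coin sequences. By Hoeffding's inequality and a union bound, this approximates its acceptance probability within $\eta$ on all inputs. So every conversion below also holds for randomized circuits, with a further factor $O((n+m)/\eta^2)$ in size and a further error $2\eta$.
\end{remark}

\section{Thresholds and Profiles}

\begin{lemma}\label{lem:set}
Let $S\subseteq\bool^n$ have $d\ge1$ elements. Then
\[
\PP_Y(S)\le d^\beta\|\PP_Y\|_\alpha\quad(1<\alpha\le\infty),\qquad
\PP_Y(S)\,(n-\log d)\le n-\HH_1(Y)+1 .
\]
\end{lemma}
\begin{proof}
The first bound is H\"older's inequality. For the second, put $p=\PP_Y(S)$. Conditioning on whether $Y\in S$ gives $\HH_1(Y)\le1+p\log d+(1-p)n$. \qed
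\end{proof}

A \emph{profile} is a nondecreasing function $F$ on $\{0,\ldots,2^n\}$ with $F(0)=0$ and $F(2^n)=1$. Its \emph{masses} are the numbers $F(i)-F(i-1)$, and $\HH_\alpha(F)$ is their entropy. To \emph{align $F$ with $D$} is to list the strings by nonincreasing value of $D$ and give the $i$-th mass to the $i$-th string. The resulting distribution gives each set $S_t=\{x:D(x)>t\}$ the probability $F(|S_t|)$.

\begin{lemma}\label{lem:profile}
Let $F$ be a profile such that $\PP_Y(S)\le F(|S|)+\delta$ for all $S$ and all $Y$ with $\HH_\alpha(Y)\ge k$. If $\HH_\alpha^{\bool,2s,\epsilon}(X)\ge k$, then $\HH_\alpha^{[0,1],s,\epsilon+\delta}(X)\ge\HH_\alpha(F)$.
\end{lemma}
\begin{proof}
Let $D$ be real-valued of size $s$, and let $Y^*$ be $F$ aligned with $D$. Each $S_t$ is recognized in size $2s$, so
\[
\E D(X)=\int_0^1\PP_X(S_t)\,dt\le\int_0^1F(|S_t|)\,dt+\epsilon+\delta=\E D(Y^*)+\epsilon+\delta .
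\]
\qed
\end{proof}

\section{Unconditional Entropy Against Boolean and Real-Valued Adversaries}

This section answers the following question for $1\le\alpha<\infty$.
\begin{quote}
If $\HH_\alpha^{\bool,2s,\epsilon}(X)\ge k$, how small can $\HH_\alpha^{[0,1],s,\epsilon+\delta}(X)$ be?
\end{quote}

\subsection{Positive result for R\'enyi entropy}

Fix $1<\alpha<\infty$. For $0<\delta\le1/\alpha$ put
\[
v_0=(\alpha\delta)^{1/\beta},\qquad L=1+\ln\frac1{v_0}=1+\frac1\beta\ln\frac1{\alpha\delta},\qquad \Gamma=\beta L^{1/\alpha}.
\]

\begin{theorem}\label{thm:Rup}
If $\HH_\alpha^{\bool,2s,\epsilon}(X)\ge k\ge0$, then
\begin{align*}
\HH_\alpha^{[0,1],s,\epsilon+\delta}(X)&\ge k-\tfrac1\beta\log\big(\Gamma+\delta\,2^{-\beta(n-k)}\big)\qquad(0<\delta\le1/\alpha),\\
\HH_\alpha^{[0,1],s,\epsilon}(X)&\ge k-\tfrac1{\alpha-1}\log(1+k).
\end{align*}
\end{theorem}
\begin{proof}
Let $K=2^k$. By Lemma \ref{lem:set}, a distribution of entropy at least $k$ gives a set of size $d$ probability at most $\min\{1,(d/K)^\beta\}$.

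The derivative of $v^\beta$ is $\beta v^{-1/\alpha}$. Truncate it to $f(v)=\beta\max(v,v_0)^{-1/\alpha}$ on $[0,1]$, and let $f(v)=0$ for $v>1$. The truncation removes the area $v_0^\beta-\beta v_0^\beta=\delta$. So $G(v)=\int_0^vf$ satisfies $G(v)\ge\min(1,v^\beta)-\delta$, with equality for $v\ge1$. Thus $F(d)=G(d/K)+\delta d2^{-n}$ is a profile to which Lemma \ref{lem:profile} applies. By Jensen's inequality,
\[
\sum_i\Big(G\big(\tfrac iK\big)-G\big(\tfrac{i-1}K\big)\Big)^\alpha\le K^{1-\alpha}\int_0^1f^\alpha=K^{1-\alpha}\beta^\alpha L .
\]
By the triangle inequality, the masses of $F$ have norm at most $\Gamma2^{-\beta k}+\delta2^{-\beta n}$. This is the first bound.

For the second, apply Lemma \ref{lem:profile} with $\delta=0$ and $F(d)=\min\{1,(d/K)^\beta\}$. The first mass has $\alpha$-th power $K^{1-\alpha}$. The $\alpha$-th powers of the others sum to at most $K^{1-\alpha}\int_{1/K}^1\beta^\alpha v^{-1}dv\le kK^{1-\alpha}$. \qed
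\end{proof}

\subsection{Matching negative result for R\'enyi entropy}

\begin{theorem}\label{thm:Rlow}
Let $0\le k\le n-1/\beta$. There is $X\in\bool^n$ with $\HH_\alpha^{\bool,\infty,0}(X)\ge k$ and the following property. If $0<\delta\le1/\alpha$ and
\[
\sigma:=\frac{2^{-\beta k}/\delta+2/n}{(\alpha-1)L}<1,
\]
then for some $s=O(n)+\polylog(1/\delta)$,
\[
\HH_\alpha^{[0,1],s,\delta}(X)\le k-\tfrac1\beta\log\Big((1-\sigma)\big(1-2^{-\beta(n-k)}\big)\Gamma\Big).
\]
\end{theorem}
\begin{proof}
Define $K$ by $K^{-\beta}=2^{-\beta k}-2^{-\beta n}$. The bound on $k$ gives $2^k\le K\le2^n$. Let $V\in(0,1]$ satisfy $\Pr[V\le v]=v^\beta$, and let $X=\lceil KV\rceil$.

\begin{claim}
$\HH_\alpha^{\bool,\infty,0}(X)\ge k$.
\end{claim}
The function $\Pr[X\le d]=\min\{1,(d/K)^\beta\}$ is concave, so the probabilities $\PP_X(i)$ are nonincreasing. A set $S$ of size $d\ge1$ therefore has $\PP_X(S)\le p:=\min\{1,(d/K)^\beta\}$. The mixture $pU_S+(1-p)U_n$ gives $S$ probability at least $p$. Its norm is at most $pd^{-\beta}+2^{-\beta n}\le2^{-\beta k}$, which proves the claim.

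\smallskip
Let $g(v)=\min\{1,(v_0/v)^\beta\}$ on $(0,1]$ and $g(v)=0$ for $v>1$. Put $\xi=(\delta/n)^{1/\beta}$.

\begin{claim}
Some real-valued circuit $D$ of size $O(n)+\polylog(1/\delta)$ satisfies $g(i/K+\xi)-\xi\le D(i)\le g(i/K)$ for all $i$.
\end{claim}
Let $j=\max\{0,\lfloor\log(\xi K)\rfloor\}$, and round $i$ up to a multiple $2^ju$ of $2^j$. This increases $i$ by at most $\xi K$. If $2^ju>K$, output $0$. So far $O(n)$ gates suffice. Otherwise $u\le2/\xi$, and $g(2^ju/K)$ can be computed from below, within $\xi$, by $\polylog(1/\xi)$ gates with hardwired constants. This proves the claim.

\smallskip
Since $g$ is nonincreasing, $\sum_iD(i)^{1/\beta}\le K\int_0^1g^{1/\beta}=Kv_0L$. The exponent conjugate to $\alpha$ is $1/\beta$, so every $Y$ satisfies
\begin{equation}\label{eq:DY}
\E D(Y)\le(Kv_0L)^\beta\|\PP_Y\|_\alpha .
\end{equation}
Direct integration gives $\E g(V)=v_0^\beta(1+\beta\ln(1/v_0))=\delta+\beta v_0^\beta L$. Every set $\{g>t\}$ is an initial interval, and $V$ falls in any interval of length $w$ with probability at most $w^\beta$. Integrating over $t$ gives $\E g(V+w)\ge\E g(V)-w^\beta$. Take $w=1/K+\xi$, so that $w^\beta+\xi\le2^{-\beta k}+2\delta/n$. As $\beta v_0^\beta=(\alpha-1)\delta$, we get
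\begin{equation}\label{eq:DX}
\E D(X)\ge\E g(V+w)-\xi\ge\delta+(1-\sigma)\beta v_0^\beta L .
\end{equation}
If $\E D(Y)\ge\E D(X)-\delta$, then \eqref{eq:DY} and \eqref{eq:DX} give $\|\PP_Y\|_\alpha\ge(1-\sigma)\Gamma K^{-\beta}$. This is the stated bound. \qed
\end{proof}

\begin{corollary}\label{cor:R}
Fix $1<\alpha<\infty$.
\begin{enumerate}[label=(\roman*)]
\item For all sufficiently small $\delta>0$ and sufficiently large $k\le n-1/\beta$, the worst-case loss is
\[
\tfrac1{\alpha-1}\log\min\{k,\log(1/\delta)\}\pm O(1).
\]
\item For fixed $0<\delta\le1/\alpha$ and $k,\,n-k\to\infty$, the worst-case loss tends to $\frac1\beta\log\Gamma$. For $\alpha=2$ this limit is $\log\big(\frac14+\frac12\ln\frac1{2\delta}\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For small $\delta$ we have $\frac1\beta\log\Gamma=\frac1{\alpha-1}\log\log\frac1\delta\pm O(1)$, so Theorem \ref{thm:Rup} gives the upper bound in (i). For the lower bound, use Theorem \ref{thm:Rlow} with $\max\{\delta,2^{-\beta k}\}$ in place of $\delta$. Then $\sigma\le3/((\alpha-1)L)\le\frac12$ and $2^{-\beta(n-k)}\le\frac12$, and lowering the error back to $\delta$ cannot increase the entropy. In (ii), both $\sigma$ and $2^{-\beta(n-k)}$ tend to zero. \qed
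\end{proof}
The limit in (ii) is negative for large $\delta$, because the additional error then outweighs the change of distinguishers.

\subsection{Shannon entropy}

For $0\le k<n$ and $0\le\delta<1$, put $\Delta=n-k$ and $\psi(u)=\min(1,\Delta/u)$, with $\psi(0)=1$. Let
\[
\Phi=\int_0^n(\psi(u)-\delta)_+\,du=
\begin{cases}
\Delta+\Delta\ln(n/\Delta)-\delta n,&\delta\le\Delta/n,\\
\Delta\ln(1/\delta),&\delta\ge\Delta/n .
\end{cases}
\]
In the worst case the entropy deficiency changes from $\Delta$ to about $\Phi$.

\begin{theorem}\label{thm:Sup}
If $\HH_1^{\bool,2s,\epsilon}(X)\ge k$, then $\HH_1^{[0,1],s,\epsilon+\delta}(X)\ge n-\Phi-\ln n-2$.
\end{theorem}

\begin{theorem}\label{thm:Slow}
For $0\le k\le n-3$ there is $X\in\bool^n$ such that $\HH_1^{\bool,\infty,0}(X)\ge k$ and, for every $0\le\delta<1$,
\[
\HH_1^{[0,1],O(n),\delta}(X)\le n-\Phi+\log(n+1)+2 .
\]
\end{theorem}
Both proofs are in Appendix \ref{app:shannon}. The worst-case loss is thus $\Phi-\Delta\pm O(\log n)$. We always have $\Phi-\Delta\le\Delta\ln(n/\Delta)\le n/e$. For $\Delta=n/e$ and $\delta\le1/e$ we have $\Phi-\Delta=(1/e-\delta)n$.

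\section{Conditional Entropy Against Boolean and Real-Valued Adversaries}

We now allow side information, and $1<\alpha\le\infty$.
\begin{quote}
Is a loss of order $\log(1/\delta)$ necessary for average conditional entropy, or can larger boolean circuits make up for it?
\end{quote}

\subsection{Positive result}

Let $c_\beta=\max_{0\le v\le1}v^\beta(1-v)$. Then $\frac14\le c_\beta\le1$, and $c_1=\frac14$.

\begin{theorem}\label{thm:Cup}
Let $0<\delta\le c_\beta$. If $\HA_\alpha^{\bool,2s,\epsilon}(X|Z)\ge k$, then
\[
\HA_\alpha^{[0,1],s,\epsilon+\delta}(X|Z)\ge k-\frac1\beta\log\frac{c_\beta}\delta .
\]
For average min-entropy the loss is $\log\frac1{4\delta}$.
\end{theorem}
\begin{proof}
For all $u,v\ge0$,
\begin{equation}\label{eq:uv}
\min(1,uv^\beta)-\min(1,v)\le c_\beta u .
\end{equation}
This is clear if $v\ge1$. If $v<1$, put $w=\min(1,uv^\beta)$. Then $w-v\le w(1-v)\le uv^\beta(1-v)$.

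Let $D$ be real-valued of size $s$, and let $d_z(t)=|\{x:D(x,z)>t\}|$. For each $t$ choose $Y_t$ of entropy at least $k$ that fools the test $D>t$. There are finitely many such tests, so the choice can be piecewise constant in $t$. Put
\[
a_z(t)=\|\PP_{Y_t|Z=z}\|_\alpha,\qquad A_z=\int_0^1a_z(t)\,dt .
\]
Then $A_z\ge2^{-\beta n}$ and $\E A_Z\le2^{-\beta k}$. Define $K_z$ by $K_z^{-\beta}=c_\beta A_z/\delta$. Since $\delta\le c_\beta$, we have $K_z\le2^n$, so $\min(1,d/K_z)$ is a profile. Let $Y|Z=z$ be this profile aligned with $D(\cdot,z)$. Its masses are at most $1/K_z$, so its norm is at most $K_z^{-\beta}$. Averaging over $z$ shows that $Y$ has the required entropy.

By Lemma \ref{lem:set}, and then \eqref{eq:uv} with $u=a_z(t)K_z^\beta$ and $v=d_z(t)/K_z$,
\begin{align*}
\E D(X,Z)-\E D(Y,Z)
&\le\epsilon+\E_{z\leftarrow Z}\int_0^1\Big(\min\{1,a_z(t)d_z(t)^\beta\}-\min\{1,d_z(t)/K_z\}\Big)dt\\
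&\le\epsilon+\E_{z\leftarrow Z}\big[c_\beta A_zK_z^\beta\big]=\epsilon+\delta .
\end{align*}
\qed
\end{proof}

\subsection{Matching negative result}

\begin{theorem}\label{thm:Clow}
Assume $\NP\not\subseteq\Ppoly$ and fix $1<\alpha\le\infty$. Let $a=a(\kappa)\ge0$ and $r=r(\kappa)\ge2$ be polynomially bounded integers, with $r$ a power of two. Put $\delta=\frac1{2r}$ and $k=a+\frac1\beta\log r$. There is a polynomial $s_0$ with the following property. For every constant $c\ge1$ and infinitely many $\kappa$, some pair $(X,Z)$ of total length between $\kappa$ and $s_0(\kappa)$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $\HA_\alpha^{\bool,\kappa^c,\kappa^{-c}}(X|Z)\ge k$,
\item $\HA_\alpha^{[0,1],s_0(\kappa),\delta}(X|Z)\le k-\frac1\beta\log\frac1{4\delta}$.
\end{enumerate}
\end{theorem}
For large $c$, Theorem \ref{thm:Cup} bounds the entropy in (ii) from below by $k-\frac1\beta\log\frac{c_\beta}{\delta-\kappa^{-c}}$. So the two theorems agree up to $o(1)$ bits for min-entropy, and up to $2/\beta+o(1)$ bits in general. We do not claim that $(X,Z)$ is efficiently samplable.

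Read $y\in\bool^\kappa$ as a padded boolean formula. A \emph{witness} for $y$ is a satisfying assignment padded with zeros to $\kappa$ bits. The assumption enters only through the following standard lemma (cf.\ \cite{KPWW}), proved in Appendix \ref{app:pair}.

\begin{lemma}\label{lem:pair}
Assume $\NP\not\subseteq\Ppoly$. For every $c'$ and infinitely many $\kappa$ there are distributions $\mu_1,\mu_0$ on $\bool^\kappa$ with the following properties. Formulas from $\mu_1$ have exactly one witness, formulas from $\mu_0$ have none, and no boolean circuit of size $\kappa^{c'}$ distinguishes $\mu_1$ from $\mu_0$ with advantage above $\kappa^{-c'}$.
\end{lemma}

\begin{proof}[of Theorem \ref{thm:Clow}]
Put $\ell=a+\kappa$, $\eta=\min\{\kappa^{-c}/4,1/r\}$ and $q=\lceil1/\eta\rceil$. Choose $c'$ so that $\kappa^{c'}\ge\max\{2q\kappa^c,4\ell/\eta\}$ for large $\kappa$. Take $\mu_1,\mu_0$ from Lemma \ref{lem:pair}, with $\kappa$ so large that also $2^{-\beta\kappa}\le\eta^{1+\beta}$. The last condition says that
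\begin{equation}\label{eq:small}
(\eta2^\ell)^{-\beta}\le\eta2^{-\beta a}.
\end{equation}

\paragraph{The construction.}
A \emph{block} is a list of $\ell$ pairs of formulas $(y_{j,0},y_{j,1})$. An \emph{opening} of the block is a tuple $(b,w_1,\ldots,w_\ell)$, where $b\in\bool^\ell$ and $w_j$ is a witness for $y_{j,b_j}$. We use three kinds of random blocks.
\begin{itemize}
\item In a \emph{full} block all formulas are independent samples of $\mu_1$. It has exactly one opening for each $b$.
\item In an \emph{empty} block all formulas are independent samples of $\mu_0$. It has no opening.
\item In a \emph{single} block we first draw a uniform pattern $b$, and then independently draw $y_{j,b_j}\leftarrow\mu_1$ and $y_{j,1-b_j}\leftarrow\mu_0$. It has exactly one opening.
\end{itemize}
Let $T$ be uniform on $\{0,\ldots,r-1\}$. Given $T$, let $Z$ consist of independent blocks numbered $0,\ldots,r$. Block $T$ is full, block $T+1$ is single, and the others are empty. Define
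\[
X'=(T+1,\ \text{the opening of block }T+1),\qquad
W=(T,\ \text{a uniform opening of block }T).
\]
Finally let $X=(X',R)$, where $R\in\bool^a$ is uniform and independent. Both $T$ and $X'$ are functions of $Z$. The lengths of $X$ and $Z$ do not depend on $c$.

\paragraph{Proof of (ii).}
Let $D(x,z)=v/r$ if $x$ consists of an index $v\in\{0,\ldots,r\}$, an opening of block $v$ of $z$, and any $a$ bits. Otherwise let $D(x,z)=0$. The size of $D$ is bounded by a polynomial that does not depend on $c$. We have $D(X,Z)=(T+1)/r$. Given $Z$, the function $D(\cdot,Z)$ equals $(T+1)/r$ on $2^a$ strings and is at most $T/r$ elsewhere. By Lemma \ref{lem:set}, any $Y$ with $\HA_\alpha(Y|Z)=h$ satisfies
\[
\E D(X,Z)-\E D(Y,Z)\ge\frac1r\big(1-2^{\beta(a-h)}\big).
\]
This exceeds $\delta$ when $h>a+\frac1\beta=k-\frac1\beta\log\frac1{4\delta}$.

\paragraph{Proof of (i).}
We first show that moving down one step is hard to notice, except at the ends of the staircase.

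\begin{claim}
Every boolean circuit $C$ of size at most $\kappa^{c'}$ satisfies
\begin{equation}\label{eq:shift}
\E C(X',Z)\le\E C(W,Z)+1/r+\eta .
\end{equation}
\end{claim}
For $1\le v\le r-1$, compare $(X',Z)$ given $T=v-1$ with $(W,Z)$ given $T=v$. In both experiments the first argument opens block $v$, with a uniform $b$ and with $\ell$ opened formulas drawn independently from $\mu_1$. Fix $b$ and these formulas, in the same way in both experiments. As witnesses are unique, this fixes the first argument. In the second experiment also fix the pattern of block $v+1$.

The remaining formulas are now independent, each with law $\mu_0$ or $\mu_1$. The laws differ in $4\ell$ positions: $2\ell$ in block $v-1$, $\ell$ in block $v$, and $\ell$ in block $v+1$. Change them one at a time, hardwiring all other inputs of $C$. By Lemma \ref{lem:pair}, the two expectations differ by at most $4\ell\kappa^{-c'}\le\eta$.

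Now sum over $v$ with weights $1/r$. The only term of $\E C(X',Z)$ left unmatched is the one with $T=r-1$, and it contributes at most $1/r$. This proves the claim.

\smallskip
Let $B$ be any boolean circuit of size at most $\kappa^c$. We remove its dependence on $R$. For $\rho_1,\ldots,\rho_q\in\bool^a$ put
\[
C(x',z)=\bigvee_{i=1}^qB((x',\rho_i),z).
\]
Let $p(z)=\Pr[B(X,Z)=1\mid Z=z]$. For independent uniform $\rho_i$, the event that $B(X,Z)=1$ and $C(X',Z)=0$ has probability $\E[p(Z)(1-p(Z))^q]\le\frac1{q+1}$. Fix the $\rho_i$ so that
\begin{equation}\label{eq:miss}
\Pr[B(X,Z)=1,\ C(X',Z)=0]\le\eta .
\end{equation}
Define two sets of values of $Z$:
\[
A=\{z:C(X'(z),z)=1\},\qquad G=\{z:\Pr[C(W,z)=1\mid Z=z]\ge\eta\}.
\]
For $z\in G$, the circuit $B(\cdot,z)$ accepts at least $\eta2^\ell$ strings. The size of $C$ is at most $2q\kappa^c$, and $\E C(W,Z)\le\PP_Z(G)+\eta$. So \eqref{eq:shift} gives
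\begin{equation}\label{eq:AG}
\PP_Z(A\setminus G)\le\PP_Z(G\setminus A)+1/r+2\eta .
\end{equation}

Let $\theta\in[0,1]$ be the largest number with $\theta\,\PP_Z(A\setminus G)\le1/r-\eta$. Define
\[
\PP_{Y|Z=z}=
\begin{cases}
U_{\{x:B(x,z)=1\}},&z\in G,\\
\theta\,\PP_{X|Z=z}+(1-\theta)U_n,&z\in A\setminus G,\\
U_n,&\text{otherwise.}
\end{cases}
\]
The distribution $\PP_{X|Z=z}$ has norm $2^{-\beta a}$. Every other component is uniform on at least $\eta2^\ell$ strings. By the triangle inequality and \eqref{eq:small},
\[
\E_{z\leftarrow Z}\|\PP_{Y|Z=z}\|_\alpha\le(1/r-\eta)2^{-\beta a}+\eta2^{-\beta a}=2^{-\beta k}.
\]
Hence $\HA_\alpha(Y|Z)\ge k$. It remains to bound $\E B(X,Z)-\E B(Y,Z)$, which we split according to the value of $Z$.
\begin{itemize}
\item The set $A\cap G$ contributes at most $0$, since $B$ always accepts $Y$ there.
\item The set $A\setminus G$ contributes at most $(1-\theta)\PP_Z(A\setminus G)=(\PP_Z(A\setminus G)-1/r+\eta)_+$. By \eqref{eq:AG}, this is at most $\PP_Z(G\setminus A)+3\eta$.
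\item The complement of $A$ contributes at most $\eta-\PP_Z(G\setminus A)$, by \eqref{eq:miss} and because $B$ always accepts $Y$ on $G\setminus A$.
\end{itemize}
The total is at most $4\eta\le\kappa^{-c}$, which proves (i). \qed
\end{proof}

\subsection{The assumption is necessary for min-entropy}

The staircase hides the sizes of the sets $\{x:D(x,z)>t\}$. If circuits can estimate these sizes, the loss disappears.

\begin{theorem}\label{thm:easy}
If $\NP\subseteq\Ppoly$, there is a polynomial $p$ such that for all $(X,Z)$, $s$, $\epsilon$, all $0<\delta<1$ and all $k\ge4\log(20/\delta)$,
\[
\HA_\infty^{\bool,\,p(s+n+m+1/\delta),\,\epsilon}(X|Z)\ge k
\quad\Longrightarrow\quad
\HA_\infty^{[0,1],s,\epsilon+\delta}(X|Z)\ge k .
\]
\end{theorem}
The proof is in Appendix \ref{app:easy}. It uses thresholds that depend on $z$, as in \cite{SGP}. An NP oracle was used in \cite{Mod} for a different conversion, which loses entropy.

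\begin{corollary}\label{cor:iff}
A polynomial $p$ as in Theorem \ref{thm:easy} exists if and only if $\NP\subseteq\Ppoly$.
\end{corollary}
\begin{proof}
Suppose that $\NP\not\subseteq\Ppoly$, and let $p$ be any polynomial. Apply Theorem \ref{thm:Clow} with $\alpha=\infty$, $r=4$, $a=\kappa$ and $c$ large in terms of $p$ and $s_0$. The boolean entropy at error $\frac1{16}$ is at least $\kappa+2$, and the real-valued entropy at error $\frac18$ is at most $\kappa+1$. So the implication fails for $\epsilon=\delta=\frac1{16}$. \qed
\end{proof}

\section{Conclusions}

For R\'enyi orders $1<\alpha<\infty$ and enough initial entropy, passing from boolean to real-valued distinguishers costs $\Theta(\log\log(1/\delta))$ bits. With side information and inverse-polynomial $\delta$ it costs $\Theta(\log(1/\delta))$ bits, even for min-entropy, unless $\NP\subseteq\Ppoly$. Under that assumption, no general conversion can replace a direct analysis of real-valued distinguishers such as the one in \cite{SGP}. For conditional entropy of finite order we have not determined the best constant in Theorem \ref{thm:Cup}. Our bounds place it between $\frac14$ and $c_\beta$.

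\appendix
\section{Proofs}

\subsection{Shannon entropy}\label{app:shannon}

Since $(\psi-\delta)_+$ is nonincreasing and at most $1$,
\begin{equation}\label{eq:sum}
\Phi-1\le\sum_{j=1}^n(\psi(j)-\delta)_+\le\Phi .
\end{equation}

\begin{proof}[of Theorem \ref{thm:Sup}]
Put $\pi_1=1-\delta$, and $\pi_j=\big(\min\{1,\frac{\Delta+1}{j-1}\}-\delta\big)_+$ for $2\le j\le n$. This sequence is nonincreasing, so there is a random $J\in\{0,\ldots,n\}$ with $\Pr[J\ge j]=\pi_j$. Let $F$ be the distribution function of a uniform element of $\{1,\ldots,2^{n-J}\}$.

Suppose that $2^{n-j}\le|S|<2^{n-j+1}$ with $1\le j\le n$, and that $\HH_1(Y)\ge k$. Lemma \ref{lem:set} gives $\PP_Y(S)\le\pi_j+\delta\le F(|S|)+\delta$. The cases $|S|=0$ and $|S|=2^n$ are trivial. So Lemma \ref{lem:profile} applies. By concavity of entropy and \eqref{eq:sum},
\[
n-\HH_1(F)\le\E J=\sum_{j=1}^n\pi_j\le1+\sum_{j=1}^{n-1}\Big((\psi(j)-\delta)_++\frac1j\Big)\le\Phi+\ln n+2 .
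\]
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:Slow}]
Let $X\in\{1,\ldots,2^n\}$ have the distribution function $F(d)=\psi(n-\log d)$ for $d\ge1$.

\begin{claim}
$\HH_1^{\bool,\infty,0}(X)\ge k$.
\end{claim}
For real $d\in[1,2^k)$ put $u=n-\log d\ge3$. Then $F'(d)=\Delta/(du^2\ln2)$. The product $du^2$ has derivative $u^2-2u/\ln2>0$, so $F'$ decreases. From $2^k$ on, $F$ is constant. Also $F(2)-F(1)\le\frac{\Delta}{n(n-1)}\le F(1)$. Hence the probabilities $\PP_X(i)$ are nonincreasing, and a set $S$ of size $d\ge1$ has $\PP_X(S)\le p:=F(d)$. The mixture $pU_S+(1-p)U_n$ gives $S$ probability at least $p$. By concavity, its entropy is at least $n-p(n-\log d)\ge k$. This proves the claim.

\smallskip
Let $N(x)$ be the number of leading zeros of the string $x$. Then $\Pr[N(X)\ge j]=F(2^{n-j})=\psi(j)$. Let $j_0\ge1$ be the largest $j\le n$ with $\psi(j)>\delta$. Let $D(x)$ be $\min\{N(x),j_0\}/j_0$, rounded down with error at most $1/n$. Counting the leading zeros takes $O(n)$ gates, and the arithmetic takes $\polylog(n)$ gates.

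If $\E D(Y)\ge\E D(X)-\delta$, then by \eqref{eq:sum},
\[
\E N(Y)\ge j_0\,\E D(Y)\ge\sum_{j=1}^{j_0}(\psi(j)-\delta)-1\ge\Phi-2 .
\]
Conditioning on $N(Y)$ gives $\HH_1(Y)\le\log(n+1)+n-\E N(Y)$, which completes the proof. \qed
\end{proof}

\subsection{Indistinguishable formulas}\label{app:pair}

\begin{proof}[of Lemma \ref{lem:pair}]
Suppose that the statement fails for some $c'$ and all large $\kappa$. Let $I_1$ and $I_0$ be the sets of formulas of length $\kappa$ with exactly one witness and with none. For all distributions $\mu_1$ on $I_1$ and $\mu_0$ on $I_0$, some circuit $C$ of size $\kappa^{c'}$ then has $\E C(\mu_1)-\E C(\mu_0)>\kappa^{-c'}$, after complementing if needed.

By the min-max theorem, there is a distribution on such circuits with $\E_C[C(y_1)-C(y_0)]\ge\kappa^{-c'}$ for all $y_1\in I_1$ and $y_0\in I_0$. By Hoeffding's inequality, some average of $O(\kappa^{2c'+1})$ of these circuits is within $\kappa^{-c'}/3$ of $\E_CC(y)$ for all $y$. A threshold of this average separates $I_1$ from $I_0$ and has polynomial size.

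Valiant and Vazirani \cite{VV} give a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable, and makes satisfiable formulas uniquely satisfiable with inverse-polynomial probability. Compose it with the separating circuits, repeat, and fix the coins. This puts SAT in $\Ppoly$, a contradiction. \qed
\end{proof}

\subsection{Lossless conversion from approximate counting}\label{app:easy}

Stockmeyer \cite{Sto} showed that the number of inputs accepted by a given circuit can be approximated within a factor $1+\eta$ using a $\Sigma_2^p$ oracle, in time polynomial in the circuit size and $1/\eta$. If $\NP\subseteq\Ppoly$, the polynomial hierarchy lies in $\Ppoly$, so polynomial-size circuits compute this approximation.

\begin{proof}[of Theorem \ref{thm:easy}]
For a function $f$ let $M(f)=\max\{\E f(Y,Z):\HA_\infty(Y|Z)\ge k\}$. This is a linear program in the variables $\PP_{Y|Z=z}(x)$ and their upper bounds $u_z$, subject to $\E u_Z\le2^{-k}$. Its dual is
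\begin{equation}\label{eq:dual}
M(f)=\min\Big\{\lambda2^{-k}+\E\tau(Z)\ :\ \lambda\ge0,\ \ \sum_x\big(f(x,z)-\tau(z)\big)_+\le\lambda\ \text{ for all }z\Big\},
\end{equation}
where $z$ ranges over the support of $Z$ and $\tau$ is real-valued. Let $D$ be a real-valued circuit of size $s$. It suffices to find a boolean circuit $B$ of polynomial size with
\begin{equation}\label{eq:goal}
\E B(X,Z)-M(B)\ge\E D(X,Z)-M(D)-\delta .
\end{equation}

\paragraph{The dual solution.}
Take $(\lambda,\tau)$ optimal for $D$. For $\lambda\ge2^n$, the least feasible $\tau(z)$ is $2^{-n}(\sum_xD(x,z)-\lambda)$, and then the objective is nondecreasing in $\lambda$ because $k\le n$. So we may assume $\lambda\le2^n$. Feasibility now gives $\tau\ge-1$, and hence $\lambda2^{-k}\le M(D)+1\le2$. Write $\tau=\tau^+-\tau^-$ for the positive and negative parts.

Let $\eta$ be the power of two in $(\delta/20,\delta/10]$, and put $\lambda_1=\max\{\lambda,\eta^{-3}\}$. Since $2^{-k}\le\eta^4$,
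\begin{equation}\label{eq:l1}
\lambda_12^{-k}\le\min\{2,\ \lambda2^{-k}+\eta\}.
\end{equation}

\paragraph{Computing the thresholds.}
Choose $b\le s+\log(1/\eta)$ so that $\eta$ and all values of $D$ are multiples of $2^{-b}$. For $t\in\{0,\eta,2\eta,\ldots,1\}$ let $Q(z,t)=\sum_x(D(x,z)-t)_+$. The integer $2^bQ(z,t)$ counts the pairs $(x,j)$ with $1\le j\le2^b(D(x,z)-t)$. So a polynomial-size circuit computes an estimate $\widetilde Q$ with $\widetilde Q\le Q\le(1+\eta)\widetilde Q$.

Let $t(z)$ be the least grid point with $\widetilde Q(z,t)\le\lambda_1$. The point $t=1$ qualifies, and so does every grid point $t\ge\tau(z)$. Hence $t(z)\le\tau^+(z)+\eta$, and $t(z)=0$ when $\tau(z)<0$. The function $g(x,z)=(D(x,z)-t(z))_+$ has polynomial size and satisfies
\begin{equation}\label{eq:g}
\E g(X,Z)\ge\E D(X,Z)-\E\tau^+(Z)-\eta,\qquad
\sum_xg(x,z)+2^n\tau^-(z)\le(1+\eta)\lambda_1 .
\end{equation}
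When $\tau(z)\ge0$, the second inequality follows from the choice of $t(z)$. When $\tau(z)<0$, it follows from the constraint in \eqref{eq:dual}.

\paragraph{Rounding.}
Draw $h$ from an efficient pairwise independent family on $\bool^n$ whose values are uniform on the multiples of $2^{-b}$ in $[0,1)$. Let $B_h(x,z)=1$ exactly when $h(x)<g(x,z)$. Then $\E_hB_h(x,z)=g(x,z)$.

Call $z$ \emph{bad} if $\sum_xB_h(x,z)>\sum_xg(x,z)+\eta\lambda_1$. The sum on the left has variance at most $2\lambda_1$. By Chebyshev's inequality, each $z$ is bad with probability at most $2/(\eta^2\lambda_1)\le2\eta$.

Put $\lambda'=(1+2\eta)\lambda_1$. Let $\tau'(z)=1$ for bad $z$, and $\tau'(z)=-\tau^-(z)$ otherwise. By \eqref{eq:g}, the pair $(\lambda',\tau')$ is feasible in \eqref{eq:dual} for $B_h$. Using \eqref{eq:l1} and $\tau^-\le1$, we obtain
\[
\E_hM(B_h)\le(\lambda2^{-k}+5\eta)-\E\tau^-(Z)+4\eta .
\]
Together with the first inequality in \eqref{eq:g}, this gives
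\[
\E_h\big[\E B_h(X,Z)-M(B_h)\big]\ge\E D(X,Z)-M(D)-10\eta .
\]
As $10\eta\le\delta$, some fixed $h$ satisfies \eqref{eq:goal}. \qed
\end{proof}

\end{document}
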